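# An elementary proof of learning rates for coefficient-based regularized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression with an $\ell^2$ penalty on the coefficients of a kernel expansion, where the kernel may be asymmetric and indefinite. We give a short proof of the capacity dependent learning rates obtained by L. Shi for $C^s$ kernels. The only probability inequalities used are those of Markov and Bernstein for real random variables. The general error bound needs no operator theory, chaining or iteration. It contains Shi's bound for every sample size and confidence level, with a smaller power of the confidence factor and, when $s>1$, a wider range of regularization parameters.

## 1. Introduction

This paper concerns the error analysis of a regression algorithm whose hypothesis space is spanned by kernel sections centered at the sample points.

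Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a Borel probability measure on $Z=X\times[-M,M]$ with marginal $\rho_X$. The regression function is $f_\rho(x)=\int y\,d\rho(y|x)$. We regard functions on $X$ as functions on $Z$ and write $\|\cdot\|$ for the norm of $L^2_\rho$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from $\rho$, put
$$
\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$.

Let $K:X\times X\to\mathbb R$ be continuous and write $K_t=K(\cdot,t)$. For $\alpha\in\mathbb R^m$ set
$$
f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i},\qquad \Omega(\alpha)=m\sum_{i=1}^m\alpha_i^2 .
$$
Given $\lambda>0$, the algorithm returns
$$
f_{\mathbf z,\lambda}=f_{\alpha^{\mathbf z}},\qquad \alpha^{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\Omega(\alpha)\}. \tag{1.1}
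$$
The regularity of $f_\rho$ is described by the operators $L_Kg=\int_XK_t\,g(t)\,d\rho_X(t)$ and $L_{\tilde K}=L_KL_K^*$ on $L^2_{\rho_X}$.

Sun and Wu [12] obtained capacity independent rates for (1.1). Shi [8] used the smoothness of $K$ to obtain faster rates, with a confidence factor that is a power of $\log(1/\delta)$. His proof constructs a regularizing function by polar decomposition and discretizes it with a Bernstein inequality in Hilbert space. It takes from [9] a bound on $\ell^2$-empirical covering numbers and a localized concentration inequality for empirical processes. It then improves a bound on $\Omega(\alpha^{\mathbf z})$ by iteration.

Guo and Shi [3] later proved optimal rates by operator methods, under an additional boundedness condition on the singular system of $L_K$ (see also [6, Assumption 2]). That condition makes $L_K$ trace class, which can fail for Hölder kernels, so their argument does not cover the theorem of [8]. The covering number estimate was sharpened in [10], and sharp entropy bounds for convex hulls of smoothly parameterized families were proved in [11].

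Our aim is to prove the general theorem of [8] directly. It is contained in Theorem 3 below. We first state two consequences, which recover Theorems 1 and 2 of [8]. For $s>0$, write
$$
\theta=\frac{n+2s}{2n+2s}.
$$

**Theorem 1.** *Let $K\in C^s(X\times X)$ with $s>0$, and let $f_\rho$ belong to the range of $L_{\tilde K}^r$ with $r>0$. Let $0<\epsilon<\theta$ and $\lambda=m^{\epsilon-\theta}$. There is a constant $C_\epsilon$ such that, for all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
$$
\|f_{\mathbf z,\lambda}-f_\rho\|^2\le C_\epsilon\Big(\log\frac4\delta\Big)^{1/\epsilon}m^{-\min\{2r,1\}(\theta-\epsilon)} .
$$

**Theorem 2.** *Let $K\in C^\infty(X\times X)$, and let $f_\rho$ belong to the range of $L_{\tilde K}^{1/2}$. Let $0<\epsilon<1$ and $\lambda=m^{\epsilon-1}$. There is a constant $C_\epsilon$ such that, for all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
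$$
\|f_{\mathbf z,\lambda}-f_\rho\|^2\le C_\epsilon\Big(\log\frac4\delta\Big)^{1+1/\epsilon}m^{-(1-\epsilon)} .
$$

The main step is the sample error estimate in Section 5. We group kernel expansions according to their rounded Taylor coefficients and represent each group by a member of smallest $L^2$ norm. Up to a rounding error, every other member differs from the representative by a combination of Taylor remainders with coefficients of $\ell^1$-norm at most 2. Two finite union bounds then suffice.

Several ingredients are borrowed. Splitting a convex hull into a finite dimensional part and small remainders is familiar from [5, 11]. The comparison function in Section 4 is the transitional function of [8], an instance of Maurey's empirical method [7]. We form it on disjoint blocks of the sample, following the usual way of boosting confidence [4]. Absorbing a stochastic error into the penalty is standard in the analysis of the Lasso [2].

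## 2. Key analysis

### 2.1. Error decomposition

We need only one deterministic comparison.

**Proposition 1.** *Suppose that the sample and a number $\eta>0$ satisfy*
$$
\Big|\mathcal E_{\mathbf z}(f_\alpha)-\mathcal E_{\mathbf z}(f_\rho)-\|f_\alpha-f_\rho\|^2\Big|\le\tfrac12\|f_\alpha-f_\rho\|^2+\eta\,(1+\Omega(\alpha)),\quad\forall\alpha\in\mathbb R^m. \tag{2.1}
$$
*Then, for every $\alpha\in\mathbb R^m$,*
$$
\|f_{\mathbf z,\lambda}-f_\rho\|^2\le3\|f_\alpha-f_\rho\|^2+2(\lambda+\eta)\Omega(\alpha)+4\eta+2(\eta-\lambda)\Omega(\alpha^{\mathbf z}). \tag{2.2}
$$

**Proof.** By (1.1), $\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\Omega(\alpha^{\mathbf z})\le\mathcal E_{\mathbf z}(f_\alpha)+\lambda\Omega(\alpha)$. Subtracting $\mathcal E_{\mathbf z}(f_\rho)$ and applying (2.1) on each side gives
$$
\tfrac12\|f_{\mathbf z,\lambda}-f_\rho\|^2+(\lambda-\eta)\Omega(\alpha^{\mathbf z})-\eta\le\tfrac32\|f_\alpha-f_\rho\|^2+(\lambda+\eta)\Omega(\alpha)+\eta ,
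$$
which is (2.2). $\square$

When $\eta\le\lambda$, the last term of (2.2) can be dropped. This is why no iteration will be needed.

The approximation error is
$$
\mathcal D(\lambda)=\inf_{g\in L^2_{\rho_X}}\mathcal D(\lambda,g),\qquad \mathcal D(\lambda,g)=\|L_Kg-f_\rho\|^2+\lambda\|g\|^2 .
$$
In [8] the penalty is placed on the projection of $g$ onto $(\ker L_K)^\perp$. The infimum is the same, since projecting preserves $L_Kg$ and does not increase $\|g\|$. As in [8], the approximation condition is that, for some $0<q\le1$ and $c_q>0$,
$$
\mathcal D(\lambda)\le c_q\lambda^q,\qquad\forall\lambda>0. \tag{2.3}
$$

### 2.2. Measuring the smoothness of the kernel

We use smoothness only through a Taylor expansion in the second variable. We assume that there are a constant $B\ge M$ and Borel functions $K^{(\beta)}$, indexed by the multi-indices with $|\beta|<s$, such that $K^{(0)}=K$ and
$$
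|K^{(\beta)}(x,t)|\le B,\qquad\Big|K(x,t)-\sum_{|\beta|<s}K^{(\beta)}(x,t')(t-t')^\beta\Big|\le B|t-t'|^s \tag{2.4}
$$
for all $x,t,t'\in X$.

As usual for a compact set, $C^s(X\times X)$ consists of restrictions of $C^s$ functions on a neighborhood. Every such kernel satisfies (2.4) by Taylor's formula, with $K^{(\beta)}=\partial_t^\beta K/\beta!$. For $s\le1$, condition (2.4) says only that $K$ is bounded and uniformly $s$-Hölder in its second variable.

### 2.3. Statement of the general bound

**Theorem 3.** *Assume (2.3), and let $K\in C^s(X\times X)$ with $s>0$, or more generally let $K$ satisfy (2.4). Let $0<\gamma<\theta$, $\lambda=m^{-\gamma}$ and $J=\theta/(\theta-\gamma)$. There is a constant $C$ such that, for all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
$$
\|f_{\mathbf z,\lambda}-f_\rho\|^2\le C\Big(\log\frac4\delta\Big)^Jm^{-q\gamma}. \tag{2.5}
$$

For comparison, Theorem 3 of [8] assumes $0<\gamma<2/(2+p)$, where
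$$
p=\begin{cases}2n/(n+2s),&0<s\le1,\\ 2n/(n+2),&1<s\le1+n/2,\\ n/s,&s>1+n/2.\end{cases}
$$
It bounds the same error by a constant times
$$
\Big(\log\frac{10(\tilde J+1)}\delta\Big)^{\tilde J+1}m^{-q\gamma},\qquad\tilde J=\frac2{2-\gamma(2+p)} .
$$
In all three cases $p\ge2n/(n+2s)$, with strict inequality when $s>1$. Hence $2/(2+p)\le\theta$ and $J\le\tilde J$, so (2.5) implies that theorem in full. The wider range for $s>1$ is what the entropy estimates in [10, 11] would suggest. Our contribution is the proof, which occupies Sections 4–6.

## 3. Estimates for the approximation error

The following standard computation (compare [8, Proposition 4]) is used only to deduce Theorems 1 and 2.

**Proposition 2.** *If $f_\rho=L_{\tilde K}^rv$ with $r>0$ and $v\in L^2_{\rho_X}$, then (2.3) holds with $q=\min\{2r,1\}$.*

**Proof.** Take $g=L_K^*(\lambda I+L_{\tilde K})^{-1}f_\rho$, so that $L_Kg-f_\rho=-\lambda(\lambda I+L_{\tilde K})^{-1}f_\rho$. The spectrum of $L_{\tilde K}$ lies in $[0,B^2]$, and $\lambda^{1-q}\sigma^q\le\lambda+\sigma$ for $\sigma\ge0$. Therefore
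$$
\mathcal D(\lambda,g)=\lambda\big\langle(\lambda I+L_{\tilde K})^{-1}f_\rho,f_\rho\big\rangle\le\|v\|^2\sup_{0\le\sigma\le B^2}\frac{\lambda\sigma^{2r}}{\lambda+\sigma}\le B^{4r-2q}\|v\|^2\lambda^q .\qquad\square
$$

## 4. Estimates for the hypothesis error

Inequality (2.2) holds for all $\alpha$ at once, so it is enough that one of several independent candidates be good. Second moments suffice to show this.

**Proposition 3.** *Let $\lambda\ge1/m$ and $g\in L^2_{\rho_X}$, and let $1\le k\le m$ be an integer. With confidence $1-e^{-k}$, some $\alpha\in\mathbb R^m$ satisfies*
$$
\|f_\alpha-f_\rho\|^2+\lambda\Omega(\alpha)\le6k(1+B^2)\,\mathcal D(\lambda,g). \tag{4.1}
$$

**Proof.** Fix $k$ disjoint subsets of $\{1,\dots,m\}$, each of size $l=\lfloor m/k\rfloor\ge m/(2k)$. For one such block $I$, let $\alpha_i=g(x_i)/l$ if $i\in I$, and $\alpha_i=0$ otherwise. Then $f_\alpha$ is the average of $l$ independent functions $g(x_i)K_{x_i}$. Each has mean $L_Kg$ and expected squared norm at most $B^2\|g\|^2$. Since $m/l\le2k$ and $1/l\le2k\lambda$,
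$$
\mathbb E\big\{\|f_\alpha-f_\rho\|^2+\lambda\Omega(\alpha)\big\}\le\|L_Kg-f_\rho\|^2+\frac{B^2+\lambda m}{l}\|g\|^2\le2k(1+B^2)\,\mathcal D(\lambda,g).
$$
By Markov's inequality, this candidate violates (4.1) with probability at most $1/3$. These events are independent for different blocks, so all $k$ candidates fail with probability at most $3^{-k}\le e^{-k}$. $\square$

## 5. Estimates for the sample error

In this section, constants implied by $\lesssim$ and $O(\cdot)$ depend only on $n$, $s$, $B$ and the diameter of $X$. For $0<\delta<1$ and a bounded function $\varphi$ on $Z$, put
$$
\tau=\frac{\log(4m/\delta)}m,\qquad\Delta=\tau^\theta,\qquad\mathcal S(\varphi)=\frac1m\sum_{i=1}^m\varphi(x_i,y_i)-\int_Z\varphi\,d\rho .
$$
The functional $\mathcal S$ is linear, and $|\mathcal S(\varphi)|\le2\|\varphi\|_\infty$.

We use Bernstein's inequality [1, Chapter 2] together with a union bound, in the following form. If $\Phi$ is a fixed finite family of bounded measurable functions, then with confidence $1-\delta/4$,
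$$
|\mathcal S(\varphi)|\le\|\varphi\|\sqrt{2\Lambda}+2\|\varphi\|_\infty\Lambda,\quad\forall\varphi\in\Phi,\qquad\text{where }\Lambda=\frac{\log(8|\Phi|/\delta)}m. \tag{5.1}
$$

Let $\mathcal F$ be the absolutely convex hull of $\{K_t:t\in X\}\cup\{f_\rho,y\}$, where $y$ denotes the coordinate function on $Z$. Thus $\mathcal F$ consists of the finite linear combinations of these functions whose coefficients have $\ell^1$-norm at most 1. Its members are bounded by $B$.

**Proposition 4.** *Assume (2.4). There is a constant $C_1\ge1$, depending only on $n$, $s$, $B$ and the diameter of $X$, such that with confidence $1-\delta/2$,*
$$
|\mathcal S(uw)|\le\tfrac12\|u\|^2+C_1\Delta,\qquad\forall u,w\in\mathcal F. \tag{5.2}
$$
*On the same event, (2.1) holds with $\eta=10C_1\Delta$.*

**Proof.** Since $|\mathcal S(uw)|\le2B^2$, in proving (5.2) we may assume $\tau\le1$. Then $1/m\le\tau\le\Delta\le1$. We use the fact that, for $0<h\le1$, the set $X$ contains an $h$-net with $O(h^{-n})$ points.

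*Step 1: reduction to finitely many functions.* Let $T\subset X$ be such a net with mesh $m^{-1/\min\{s,1\}}$. By (2.4), every $K_t$ is within $O(1/m)$, in the uniform norm, of some $K_{t'}$ with $t'\in T$. Making these replacements in $u$ and $w$ changes each side of (5.2) by $O(1/m)$, which can be absorbed in $C_1\Delta$.

List $f_\rho$, $y$ and the functions $K_t$, $t\in T$, as $a_1,\dots,a_d$. Then $\log d\lesssim\log(4m)$. By linearity in $w$, it suffices to prove (5.2) for
$$
w\in\{a_1,\dots,a_d\},\qquad u=u_b:=\sum_{j=1}^db_ja_j,\quad\|b\|_1\le1 .
$$

*Step 2: choice of representatives.* Set $h=\tau^{1/(2n+2s)}\le1$, so that
$$
h^{-n}\tau=h^s\sqrt\tau=\Delta. \tag{5.3}
$$
Let $\phi_1,\dots,\phi_N$ list $f_\rho$, $y$ and the functions $K^{(\beta)}(\cdot,t')$, where $|\beta|<s$ and $t'$ runs over an $h$-net. Then $N\lesssim h^{-n}\le m$ and $\|\phi_k\|_\infty\le B$. Expanding each $K_t$ by (2.4) at a nearest point of this net, we can write
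$$
a_j=\sum_{k=1}^Nc_{kj}\phi_k+\psi_j,\qquad|c_{kj}|\le1,\quad\|\psi_j\|_\infty\le Bh^s .
$$
For $f_\rho$ and $y$ the remainder is zero.

If $\|b\|_1\le1$, the vector $c(b)=(\sum_jc_{kj}b_j)_{k=1}^N$ lies in $[-1,1]^N$. Divide $[-1,1]^N$ into $(2Nm)^N$ closed cubes of side $1/(Nm)$. For each cube $Q$ such that the compact set $\{b:\|b\|_1\le1,\ c(b)\in Q\}$ is nonempty, choose $b^Q$ in this set minimizing $\|u_b\|$, and write $u_Q=u_{b^Q}$. Every $b$ in the set satisfies
$$
\|u_Q\|\le\|u_b\|,\qquad\Big\|u_b-u_Q-\sum_{j=1}^d(b_j-b^Q_j)\psi_j\Big\|_\infty\le\frac Bm . \tag{5.4}
$$
The second inequality holds because the function inside the norm equals $\sum_k(c_k(b)-c_k(b^Q))\phi_k$. None of these choices depends on the sample.

*Step 3: two union bounds.* Apply (5.1) to the families $\{u_Qa_i\}_{Q,i}$ and $\{\psi_ja_i\}_{j,i}$. The first has at most $d(2Nm)^N$ members, so for it $\Lambda\lesssim N\tau\lesssim\Delta$ by (5.3). The second has at most $d^2$ members, so for it $\Lambda\lesssim\tau$. Hence, with confidence $1-\delta/2$, for all $Q,i,j$,
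$$
|\mathcal S(u_Qa_i)|\lesssim\|u_Q\|\sqrt\Delta+\Delta,\qquad|\mathcal S(\psi_ja_i)|\lesssim h^s\sqrt\tau=\Delta .
$$
Given $b$ with $\|b\|_1\le 1$, take a cube $Q$ containing $c(b)$. From (5.4) and $\|b-b^Q\|_1\le2$ we get
$$
|\mathcal S(u_ba_i)|\le|\mathcal S(u_Qa_i)|+2\max_j|\mathcal S(\psi_ja_i)|+\frac{2B^2}m\lesssim\|u_b\|\sqrt\Delta+\Delta .
$$
Now (5.2) follows from $C\|u_b\|\sqrt\Delta\le\frac12\|u_b\|^2+\frac12C^2\Delta$.

Finally, let $\alpha\in\mathbb R^m$ and $R=3+\|\alpha\|_1$. The functions
$$
u=(f_\alpha-f_\rho)/R,\qquad w=(f_\alpha+f_\rho-2y)/R
$$
belong to $\mathcal F$, and $R^2uw=(f_\alpha-y)^2-(f_\rho-y)^2$. The left side of (2.1) is therefore $R^2|\mathcal S(uw)|$. By the Cauchy–Schwarz inequality, $R^2\le10(1+\|\alpha\|_1^2)\le10(1+\Omega(\alpha))$. Multiplying (5.2) by $R^2$ gives (2.1). $\square$

## 6. Estimates for the total error

**Proof of Theorem 3.** Put $L=\log(4/\delta)>1$ and $\eta=10C_1\Delta$. By Propositions 1 and 4, with confidence $1-\delta/2$, inequality (2.2) holds for all $\alpha$. Note that $1/m\le\lambda\le\lambda^q\le1$ and $J>1$. We distinguish two cases, which depend on $m$ and $\delta$ but not on the sample.

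*Case 1: $\eta\le\lambda$.* Here $\tau\le1$, so $k=\lceil\log(2/\delta)\rceil$ satisfies $1\le k\le\min\{m,2L\}$. By (2.3), choose $g$ with $\mathcal D(\lambda,g)\le2c_q\lambda^q$. Proposition 3 supplies a vector $\alpha$ satisfying (4.1) with confidence $1-\delta/2$. Insert it in (2.2) and drop the last term. With confidence $1-\delta$,
$$
\|f_{\mathbf z,\lambda}-f_\rho\|^2\le4\big\{\|f_\alpha-f_\rho\|^2+\lambda\Omega(\alpha)\big\}+4\lambda\le\big(96(1+B^2)c_q+4\big)L\,m^{-q\gamma}.
$$

*Case 2: $\eta>\lambda$.* Comparison with $\alpha=0$ in (1.1) shows that $\lambda\Omega(\alpha^{\mathbf z})\le M^2$. Taking $\alpha=0$ in (2.2) as well, and using $\eta/\lambda>1$, we obtain
$$
\|f_{\mathbf z,\lambda}-f_\rho\|^2\le3M^2+4\eta+2M^2\frac\eta\lambda\le(5M^2+4)\Big(\frac\eta\lambda\Big)^J .
$$
Since $(\theta-\gamma)J=\theta$ and $1\le\log(4m/\delta)\le L(1+\log m)$,
$$
\Big(\frac\eta\lambda\Big)^J=(10C_1)^J\Big(\log\frac{4m}\delta\Big)^{\theta J}m^{-\theta}\le(10C_1L)^J(1+\log m)^Jm^{-\theta}.
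$$
As $q\gamma<\theta$, the factor $(1+\log m)^Jm^{-\theta}$ is at most a constant times $m^{-q\gamma}$, uniformly in $m\ge1$.

In both cases (2.5) follows. $\square$

**Proof of Theorem 1.** Proposition 2 gives (2.3) with $q=\min\{2r,1\}$. Apply Theorem 3 with $\gamma=\theta-\epsilon$, for which $J=\theta/\epsilon\le1/\epsilon$. $\square$

**Proof of Theorem 2.** Proposition 2 gives (2.3) with $q=1$. Let $\gamma=1-\epsilon$. As $s\to\infty$, we have $\theta\to1$ and $\theta/(\theta-\gamma)\to1/\epsilon$. Fix $s$ so large that $\theta>\gamma$ and $J\le1+1/\epsilon$, and apply Theorem 3. $\square$
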